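# Continuous replica-symmetry breaking: divergence and Borel summability of the expansion at the de Almeida–Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expansion of the Parisi solution of the Sherrington–Kirkpatrick model in the distance $\tau$ from the de Almeida–Thouless line. The line is crossed transversally along an analytic path, either at a nonzero field or within the axis $h=0$. We prove that for small $\tau>0$ the free energy and the order parameters are the Borel sums of their expansions. We also determine the leading large-order behaviour of the coefficients of the free energy, including the amplitude. They eventually alternate and grow factorially, so the spin-glass free energy has no analytic continuation through the line. In zero field this proves the divergence of the free-energy series and the position $-\pi^2/8$ of the nearest Borel singularity, both conjectured by Crisanti and Rizzo. In a nonzero field the growth rate and its power-law correction are fixed by the parameters of the one-step solution. The proofs use Lopatto's recent theorems on the support of the Parisi measure.

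## 1. Introduction

The equilibrium theory of the Sherrington–Kirkpatrick (SK) model [1] now has a rigorous basis. Parisi's replica-symmetry-breaking (RSB) formula [2] gives the free energy [3,4] and has a unique minimiser [5]. In recent preprints Lopatto showed that replica symmetry holds up to the de Almeida–Thouless (AT) line [7,9], and that beyond it the solution is of the continuous type [10,11]. Near the zero-field critical point the latter had been proved by Zhou [12].

These theorems do not compute the solution. Its explicit form is known mainly from expansions about the phase boundary. Janiš, Klíč and Ringel [13] wrote the stationarity equations of the continuous scheme with time-ordered exponentials. They solved the discrete and continuous schemes to the lowest orders near the AT line, and found that the leading behaviour is set by the one-step solution. Crisanti and Rizzo [14] carried the zero-field series of the free energy to order 30 and resummed it numerically. Crisanti, Rizzo and Temesvári [15] treated the model in a field.

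What these series say about the true solution has remained open. Crisanti and Rizzo conjectured that they are only asymptotic. From a model integral they guessed that the Borel transform of the zero-field free energy has a cut starting at $-\pi^2/8$. To our knowledge neither divergence nor summability has been proved, and no large-order law has been proposed at a nonzero field. The question also has a thermodynamic meaning. A mean-field phase can usually be continued analytically through its boundary, in contrast to the essential singularity found by Isakov in the short-range Ising model [17].

In this paper we prove both divergence and summability for the free energy, along transversal analytic paths through any point of the AT line with $h>0$, and along the axis $h=0$. Near the line the series determines the exact solution by Borel summation (Theorem 1). Its coefficients obey an explicit factorial law (Theorem 2). The spin-glass phase therefore ends in a singularity of Isakov's type, although the model is of mean-field character.

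The difficulty is that large orders are governed by negative $\tau$, where the Parisi equation is a backward heat equation, nonlinear and coupled to an unknown function. We cut off its spatial frequencies at a level $\Lambda$. The truncated solution is holomorphic in a full disc of radius of order $1/\Lambda$, large enough to contain the relevant saddle point. We then compute the change in the free energy when $\Lambda$ is raised by one, and sum over $\Lambda$. The estimates use shrinking strips of analyticity, as in the abstract Cauchy–Kovalevskaya theorem [21], and block norms of Wiener type [22].

## 2. Continuous replica-symmetry-breaking scheme

We first recall what is known about the Parisi solution. We then state the results and put the stationarity equations in the form needed for the proofs.

### 2.1. Free energy and order parameters

The Hamiltonian is $-N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j-h\sum_i\sigma_i$, with $\sigma_i=\pm1$, independent standard Gaussian $J_{ij}$, and $h\ge0$. We call $F=\lim N^{-1}\mathbb E\ln Z_N$ the free energy; the physical density is $-F/\beta$. By [3,4],

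$$F=\min_\zeta\Big\{\ln2+U(0,\beta h)-\frac{\beta^2}{2}\int_0^1Q\,\zeta([0,Q])\,dQ\Big\}.\tag{1}$$

Here $\zeta$ is a probability measure on $[0,1]$, and $U$ solves $U_Q+\frac{\beta^2}2(U_{xx}+\zeta([0,Q])U_x^2)=0$ with $U(1,x)=\ln\cosh x$. Let $Y_Q$ be the diffusion started at $\beta h$ with drift $\beta^2\zeta([0,Q])U_x$ and variance $\beta^2$ per unit time. The function $\Xi(Q)=\mathbb E\,U_x(Q,Y_Q)^2$ satisfies

$$\Xi'=\beta^2\,\mathbb E\,U_{xx}^2,\qquad \Xi''=\beta^4\,\mathbb E\big[U_{xxx}^2-2\zeta([0,Q])U_{xx}^3\big]\quad\text{a.e.}\tag{2}$$

We write $t=\tanh x$ and $S=1-t^2$. For a standard Gaussian $\eta$ we put $\langle f\rangle=\mathbb Ef(\beta h+\sqrt v\,\eta)$. Let $q_0$ be the solution of $q_0=\langle t^2\rangle$ with $v=\beta^2q_0$, where we take $q_0=0$ if $h=0$. With this $v$, the AT line is the zero set of

$$\alpha=\beta^2\langle S^2\rangle-1 .\tag{3}$$

We use the following results.

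* **(F1)** The minimiser is unique [5], and $\Xi(Q)=Q$ on its support. The $x$-derivatives of $U$ of positive order are bounded. They depend continuously on $\beta$ and on $\zeta$ (in the weak topology), uniformly in $(Q,x)$. See [6,11,20], also for (2).
* **(F2)** If $\alpha\le0$, the minimiser is $\delta_{q_0}$ [9,19]. If $\alpha>0$, it is not a point mass [8].
* **(F3)** If $\alpha>0$, the support is an interval $[q,q+X]$ with $X>0$, and $q=0$ if $h=0$. In the interior of this interval the measure has a smooth bounded density [10,11].

The order parameters are thus $q$, $X$ and the function $m(s)=\zeta([0,q+(1-s)X])$, $0<s<1$. We extend $m$ by continuity to an element of $C[0,1]$.

### 2.2. Asymptotic solution near the de Almeida–Thouless line

Fix a real-analytic path $(\beta(\tau),h(\tau))$ with $\alpha(0)=0$ and $\alpha'(0)>0$. We assume one of two cases and label it by an integer $\nu$:

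$$\nu=1:\quad h(\tau)\equiv0,\qquad\qquad \nu=2:\quad h(0)>0 .$$

Let $\langle\cdot\rangle_0$ be the average at $\tau=0$ and $v=v_0=\beta^2q_0$. We define

$$\mu=\frac{2\langle t^2S^2\rangle_0}{\langle S^3\rangle_0},\tag{4}$$

$$\varepsilon_1=\frac{\alpha'(0)}2\quad(\nu=1),\qquad \varepsilon_1=\frac{(2+\mu)\,\alpha'(0)}{4\mu(1-\mu)}\quad(\nu=2).\tag{5}$$

For $\nu=1$ we have $\mu=0$. For $\nu=2$, $\mu$ and $\varepsilon_1\tau/\beta^2$ are the leading values of the one-step parameters $m$ and $\chi_1$ of [13].

**Theorem 1.** *There are $R>0$ and $C$ with the following property. Each of $f=F,q,X,m$ extends holomorphically from $0<\tau<2R$ to the disc $\mathcal D=\{|\tau-R|<R\}$, and has coefficients $f_n$ such that*

$$\Big\|f(\tau)-\sum_{i<n}f_i\tau^i\Big\|\le C^{n+1}\,n!\,|\tau|^n\qquad(\tau\in\mathcal D,\ n\ge0).\tag{6}$$

*The series $\mathcal B_f(z)=\sum f_nz^n/n!$ converges near $0$, continues analytically along the positive axis, and*

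$$f(\tau)=\frac1\tau\int_0^\infty e^{-z/\tau}\,\mathcal B_f(z)\,dz\qquad(\tau\in\mathcal D).\tag{7}$$

*Moreover, $\beta^2X=\varepsilon_1\tau+\varepsilon_2\tau^2+O(\tau^3)$ for a real number $\varepsilon_2$.*

**Theorem 2.** *Put $A=\nu\pi^2/(8\varepsilon_1)$. As $n\to\infty$,*

$$F_n=(-1)^{n+1}\,K\,e^{-A\varepsilon_2/\varepsilon_1}\,A^{-n}\,\Gamma\!\Big(n+\frac12-\nu(1+\mu)\Big)\,(1+o(1)),\tag{8}$$

*where, with all parameters taken at $\tau=0$,*

$$K=\frac1{\sqrt\pi}\quad(\nu=1),\qquad K=\Big(\frac\pi2\Big)^{1+2\mu}\frac{\mu\,e^{-h^2/2q_0}}{\Gamma(1-\mu)^2\,\beta\sqrt{2q_0}}\quad(\nu=2).\tag{9}$$

*Consequently no function holomorphic near $\tau=0$ agrees with $F$ for small $\tau>0$. The series $\mathcal B_F$ has radius of convergence $A$ and is singular at $z=-A$.*

The last assertion follows from (8) by Pringsheim's theorem. In zero field with $\tau=1-T$ we have $\varepsilon_1=1$ and $\varepsilon_2=3$ (see the end of section 4.3), so that

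$$F_n\sim(-1)^{n+1}\,\frac{e^{-3\pi^2/8}}{\sqrt\pi}\Big(\frac8{\pi^2}\Big)^n\Gamma\big(n-\tfrac12\big).\tag{10}$$

### 2.3. Stationarity equations

We take $y=(\varepsilon,v,m)$ as the unknown, with $\varepsilon=\beta^2X$, $v=\beta^2q$ and $m\in C[0,1]$. For $\nu=1$ we fix $v=0$ and omit this component. The base point is $\tau=0$, $y_0=(0,v_0,\mu)$.

For real $y$ with $\varepsilon\ge0$, let $u$ solve

$$u_s=\frac\varepsilon2\big[u_{xx}+m(s)(u_x^2-1)\big],\qquad u(0,x)=\ln\cosh x.\tag{11}$$

We define $E_s[f]=\langle V(1)\rangle$, where

$$V_{s'}=\varepsilon\big(\tfrac12V_{xx}+m\,u_xV_x\big)\quad(s\le s'\le1),\qquad V(s)=f.\tag{12}$$

This is the time-ordered exponential of [13]. Derivatives of $u$ inside $E_s$ are taken at time $s$. With $Q(s)=(v+\varepsilon(1-s))/\beta^2$, we set

$$P(\tau,y)=\ln2+\langle u(1)\rangle+\frac{(\beta^2-v-\varepsilon)^2}{4\beta^2}+\frac\varepsilon2\int_0^1m(s)\,(1-Q(s))\,ds .\tag{13}$$

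The stationarity equations, in the form used in [14,16], are $G=(G_1,G_2,G_3)=0$ with

$$\begin{aligned}G_1&=\beta^2\langle u_{xx}(1)^2\rangle-1,\qquad G_2=\beta^2\langle u_x(1)^2\rangle-v,\\ G_3(s)&=2m(s)E_s[u_{xx}^3]-E_s[u_{xxx}^2].\end{aligned}\tag{14}$$

For $\nu=1$ we omit $G_2$.

**Lemma 1.** *(a) If $\nu=2$, then $0<\mu<2/3$.*

*(b) At the base point, with $\varepsilon$-derivatives taken from the right, $G=0$ and $\mathcal L=\partial_yG$ is invertible. The $\varepsilon$-component of $y_1=-\mathcal L^{-1}\partial_\tau G$ is $\varepsilon_1$.*

*(c) For small $\tau>0$ the Parisi solution $y^P(\tau)$ satisfies $G=0$, $P=F$ and $\partial_yP=0$. As $\tau\downarrow0$ it tends to $y_0$.*

*Proof.* (a) Write $a=\beta h$. On the AT line $\langle t^2\rangle=v\langle S^2\rangle$. We first show that this forces $a<v$. Put

$$\psi(v)=\mathbb E\,t^2(v+\sqrt v\eta)=1-e^{-v/2}\,\mathbb E\operatorname{sech}(\sqrt v\eta).$$

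Then $\psi'(v)=e^{-v/2}\mathbb E\operatorname{sech}^3(\sqrt v\eta)=\mathbb ES^2(v+\sqrt v\eta)$ is strictly decreasing, so $\psi>v\psi'$. As functions of $a>0$, the average $\langle t^2\rangle$ has a positive derivative and $\langle S^2\rangle$ a negative one. Hence $a\ge v$ would give $\langle t^2\rangle>v\langle S^2\rangle$. The same monotonicity shows that varying $a$ at fixed $v$ gives a transversal path through every point of the line with $h>0$.

Since $a<v$, the function $e^{-x^2/2v}\cosh(ax/v)/\cosh x$ decreases in $|x|$. Chebyshev's correlation inequality, used as in [18], gives

$$\frac{\langle S^3\rangle_0}{\langle S^2\rangle_0}>\frac{\int\operatorname{sech}^5}{\int\operatorname{sech}^3}=\frac34 .$$

As $\langle S^2\rangle_0=(1+\mu/2)\langle S^3\rangle_0$, this is $\mu<2/3$. Positivity is clear.

(b) At $\varepsilon=0$ we have $u=\ln\cosh$ and $E_s=\langle\cdot\rangle$. So $G=0$ at the base point, $\partial_mG_{1,2}=0$, and $\partial_mG_3=2\langle S^3\rangle_0\,\mathrm{Id}$. For $m\equiv\mu$ we have $u(1)=\ln\cosh+\frac\varepsilon2(1-\mu)S+O(\varepsilon^2)$. For $\nu=1$ this gives $\partial_\varepsilon G_1=-2$ and the claim. For $\nu=2$, using $S''=4S-6S^2$, we obtain

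$$\partial_\varepsilon G_1=-2(1-\mu)^2\beta^2\langle S^3\rangle_0,\qquad \partial_vG_1=(4\mu-2)\beta^2\langle S^3\rangle_0,$$

$$\partial_vG_2=-2\beta^2\langle t^2S\rangle_0,\qquad\partial_\varepsilon G_2=(1-\mu)\,\partial_vG_2 .$$

After $v$ is eliminated by $G_2=0$, the $\tau$-derivative of $G_1$ is $\alpha'(0)$. Its $\varepsilon$-derivative is $-2\mu(1-\mu)\beta^2\langle S^3\rangle_0=-4\mu(1-\mu)/(2+\mu)\neq0$.

(c) By (F3), $u(s,\cdot)$ and $U(Q(s),\cdot)$ differ by a constant, and (1) becomes $F=P$. From (F1) and (2),

$$E_s[u_x^2]=Q(s),\qquad\beta^2E_s[u_{xx}^2]=1,\qquad G_3=0 .$$

Thus $G=0$. Also $\frac d{ds}E_s[u_{xx}]=\varepsilon mE_s[u_{xx}^2]$, whence $E_s[u_{xx}]=1-Q(0)+\varepsilon\beta^{-2}\int_0^sm$. Linearising (11) gives

$$\begin{aligned}2\,\delta P/\delta m(s)&=\varepsilon\,(E_s[u_x^2]-Q(s)),\\ 2\,\partial_vP&=E_1[u_{xx}]-1+Q(0)-\varepsilon\beta^{-2}\textstyle\int_0^1 m,\\ 2\,\partial_\varepsilon P&=\textstyle\int_0^1\big\{E_s[u_{xx}]+m\,(E_s[u_x^2]-Q)-\varepsilon\beta^{-2}m\,(1-s)\big\}ds-1+Q(0).\end{aligned}$$

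All three expressions vanish.

By compactness, (F1) and (F2), the minimiser tends weakly to $\delta_{q_0}$, and $\Xi'$ converges uniformly. Suppose that $X$ does not tend to zero. Then the limiting $\Xi'$ equals $1$ on a nondegenerate interval containing $q_0$. By (2), its right derivative at $q_0$ is $2\beta^4\langle S^3\rangle_0(\mu-1)\ne0$. For $\nu=2$ its left derivative is $2\beta^4\langle S^3\rangle_0\,\mu\neq0$. This is a contradiction. Hence $X\to0$ and $q\to q_0$, and $G_3=0$ gives $m\to\mu$ uniformly. ∎

## 3. Scheme with a finite frequency cutoff

In this section $\tau$, $\varepsilon$, $v$ and $m$ are independent complex variables. For $\nu=2$ the average $\langle\cdot\rangle$ is the integral against $g(x)=(2\pi v)^{-1/2}e^{-(x-\beta h)^2/2v}$. This function is holomorphic in $(\tau,v)$ near the base point, where we denote it by $g_0$. For $\nu=1$ the average is evaluation at $x=0$.

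### 3.1. Truncated equations

We first remove the main part of the nonlinearity by a Cole–Hopf transformation with the fixed exponent $\mu$. Put $W=\operatorname{sech}^\mu x$ and

$$u=\ln\cosh x+\mu^{-1}\ln(1+\mu W\phi),\tag{15}$$

read as $u=\ln\cosh x+\phi$ if $\mu=0$. Then $u_x=t+\xi$, where

$$\xi=\frac{W\,D\phi}{1+\mu W\phi},\qquad D\phi=\phi_x-\mu t\phi .$$

Since $e^{\mu u}=\cosh^\mu x+\mu\phi$, equation (11) becomes

$$\phi_s=\frac\varepsilon2\Big[\phi_{xx}-\mu^2\phi+(1-m)\frac SW+(m-\mu)\,\mathcal N(\phi)\Big],\qquad\phi(0)=0,\tag{16}$$

with $\mathcal N(\phi)=(2t+\xi)D\phi-\mu S\phi$.

We use the convention $\hat f(k)=\int fe^{-ikx}dx$. Let $\Pi_j$, $j\in\mathbb Z$, be the projection in $L^2$ onto the frequencies $|k-j|<\frac12$, and let $\Pi^\Lambda=\sum_{|j|\le\Lambda}\Pi_j$. Define $\phi^\Lambda$ by applying $\Pi^\Lambda$ to the right-hand side of (16), and $u^\Lambda$ by (15). Define $V^\Lambda$ by using $u^\Lambda$ in (12) and applying $\Pi^\Lambda$ to its right-hand side and initial value.

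These are ordinary differential equations in the range of $\Pi^\Lambda$. Their solutions are holomorphic in the parameters as long as they exist with $\sup|\mu W\phi|<1$. Formulas (13) and (14) then define $H^\Lambda=(P^\Lambda,G^\Lambda)$.

We work in two convex regions, both decreasing in $\Lambda$:

$$\begin{aligned}\mathrm I_\Lambda:&\quad|\varepsilon|<2/\Lambda,\qquad|\tau|,\ |v-v_0|,\ \|m-\mu\|_\infty<\Lambda^{-9/10};\\ \mathrm{II}_\Lambda:&\quad\operatorname{Re}\varepsilon>-\delta/\Lambda,\qquad|\varepsilon|,\ |\tau|,\ |v-v_0|,\ \|m-\mu\|_\infty<\delta.\end{aligned}\tag{17}$$

Region II will give summability, and region I the large-order law. In $\mathrm I_\Lambda$ we set

$$p=1+\mu,\qquad\sigma=\max\{\tfrac12,-\tfrac12\Lambda\operatorname{Re}\varepsilon\}\in[\tfrac12,1],\qquad\mathcal E_\Lambda=\Lambda^{-\nu p}e^{-\nu(\pi/2-\sigma)\Lambda}.$$

The leading term is built from

$$\Phi(k)=-\frac{(1-\mu)\,\widehat{S/W}(k)}{k^2+\mu^2},\qquad\Psi=g_0W^2 .$$

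Let $\mathcal S_\Lambda$ be the set of points of $\mathbb R^\nu$ whose maximum norm lies in $[\Lambda-\frac12,\Lambda+\frac12)$. We define

$$\begin{aligned}Z_\Lambda(\varepsilon)&=\frac1{2\pi}\int_{\mathcal S_\Lambda}\Phi(k)\,e^{-\varepsilon k^2/2}\,dk&&(\nu=1),\\ Z_\Lambda(\varepsilon)&=-\frac\mu{8\pi^2}\int_{\mathcal S_\Lambda}\hat\Psi(-k-k')\,\Phi(k)\Phi(k')\,e^{-\varepsilon(k^2+k'^2)/2}\,dk\,dk'&&(\nu=2).\end{aligned}\tag{18}$$

**Proposition 2.** *There are $\delta>0$, $B$ and $C$ such that, for all large $\Lambda$, the maps $H^\Lambda$ and $H^{\Lambda-1}$ are bounded and holomorphic in both regions, and*

$$\|H^\Lambda-H^{\Lambda-1}\|\le\Lambda^B\mathcal E_\Lambda\ \text{ in }\mathrm I_\Lambda,\qquad\|H^\Lambda-H^{\Lambda-1}\|\le Ce^{-\Lambda/4}\ \text{ in }\mathrm{II}_\Lambda.\tag{19}$$

*Uniformly in $\mathrm I_\Lambda$ and in $|\tilde\varepsilon-\varepsilon|\le\Lambda^{-5/2}$,*

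$$P^\Lambda-P^{\Lambda-1}=Z_\Lambda(\tilde\varepsilon)+o(\mathcal E_\Lambda).\tag{20}$$

*At real points with $\varepsilon\ge0$ of the regions $\mathrm{II}_\Lambda$, the sequence $H^\Lambda$ converges to $(P,G)$.*

The proof occupies the rest of this section. The constants $C$ and $B$ may grow from line to line. They depend neither on $\Lambda$ nor on the point of the region.

### 3.2. Norms

Write $[j]=1+|j|$. For $f\in L^2$ let $f_j=\|\Pi_jf\|_{L^2}$. For a bounded function $b$, regarded as a multiplication operator, let $b^{(l)}=\sup_j\|\Pi_{j+l}\,b\,\Pi_j\|$. We put

$$\|f\|_{r,w}=\sum_j[j]^we^{r|j|}f_j,\qquad\|f\|^*_{r,w}=\sup_j\,[j]^we^{r|j|}f_j,\qquad|b|_{r,w}=\sum_l[l]^we^{r|l|}b^{(l)},$$

and omit $w$ when it is zero. Throughout, $|r|\le\pi/2$ and $w$ stays in a bounded set.

We have $(bf)_j\le\sum_ib^{(j-i)}f_i$, and the same convolution inequality holds for a product of two multipliers. Hence $|\cdot|_{r,w}$ is submultiplicative for $r,w\ge0$, and it dominates the supremum norm. For all signs of $r$ and $w$,

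$$\|bf\|_{r,w}\le|b|_{|r|,|w|}\|f\|_{r,w},\qquad\|bf\|^*_{r,w}\le|b|_{|r|,|w|}\|f\|^*_{r,w},\tag{21}$$

$$\Big|\int ff'\,dx\Big|\le\|f\|_{-r,-w}\,\|f'\|^*_{r,w}.\tag{22}$$

For $r\ge0$ we also have $\|bf\|_r^*\le\|f\|_r\sup_le^{r|l|}b^{(l)}$.

Young's inequality gives $f^{(l)}\le C(f_{l-1}+f_l+f_{l+1})$, so $|f|_{r,w}\le C\|f\|_{r,w}$. For $r\ge0$ and $w\ge1$, the inequality $[l_1+\dots+l_n]^w\le n^{w-1}\sum[l_i]^w$ yields

$$\begin{aligned}\|ff'\|_{r,w}&\le C\big(\|f\|_{r,w}\|f'\|_r+\|f\|_r\|f'\|_{r,w}\big),\\ \|f^n\|_{r,w}&\le n^w(C\|f\|_r)^{n-1}\|f\|_{r,w}.\end{aligned}\tag{23}$$

For $\lambda>0$ and $|k|\to\infty$,

$$\widehat{\operatorname{sech}^\lambda}(k)=\frac{2^{\lambda-1}}{\Gamma(\lambda)}\Big|\Gamma\Big(\frac{\lambda+ik}2\Big)\Big|^2\sim\frac{2\pi}{\Gamma(\lambda)}|k|^{\lambda-1}e^{-\pi|k|/2}.\tag{24}$$

In particular, $\Phi(k)\sim-2\pi|k|^{-p}e^{-\pi|k|/2}/\Gamma(1-\mu)$. Away from $k=0$ we have $\hat t=-i\pi/\sinh(\pi k/2)$. Together with $|t|\le1$ this gives $t^{(l)}\le Ce^{-\pi|l|/2}$. Therefore, with $r=\pi/2-z\ge0$ and $z>0$,

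$$|t|_r\le Cz^{-1},\qquad|W|_r\le Cz^{-\mu},\qquad\sup_le^{r|l|}S^{(l)}\le Cz^{-1}.\tag{25}$$

If $r\ge0$ stays away from $\pi/2$, all norms $|\cdot|_{r,w}$ of $t$, $W$ and $S$ are bounded. If in addition $\mu\|\phi\|_r$ is sufficiently small, then

$$\|\xi\|_{r,w}\le C\|\phi\|_{r,w+1}\qquad(w\ge0).\tag{26}$$

Indeed, $\xi$ is the derivative of $\mu^{-1}\ln(1+\mu W\phi)$, and (23) applies to the power series of the logarithm.

### 3.3. Bounds on a single solution in region I

Let $|j|\le\Lambda$ and $|k-j|\le\frac12$. Then $|e^{-\varepsilon(k^2+\mu^2)s/2}|\le Ce^{\sigma j^2s/\Lambda}$. Put

$$\gamma_j=\sigma|j|\Big(1-\frac{|j|}\Lambda\Big)\ge\frac14\min\{|j|,\Lambda-|j|\}.$$

Suppose that $f_s=\frac\varepsilon2(f_{xx}-\mu^2f)+\mathcal F$ in the range of $\Pi^\Lambda$, with $f(0)=0$. For any function $r(s)$ with $r'=-\sigma$, Duhamel's formula gives

$$e^{r(s)|j|}f_j(s)\le C\int_0^se^{-\gamma_j(s-s')}\,e^{r(s')|j|}\mathcal F_j(s')\,ds'.\tag{27}$$

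The analogous bound holds without the term $\mu^2f$, and with nonzero initial data.

Let $\phi=\phi^L$ with $L\in\{\Lambda-1,\Lambda\}$. With a constant $M\ge1$ to be chosen, set

$$z(s)=\frac M\Lambda+\sigma s,\qquad\rho(s)=\frac\pi2-z(s),$$

$$a_j=e^{\rho|j|}\phi_j,\qquad n_j=\Lambda^{-19/10}e^{\rho|j|}\mathcal N(\phi)_j .$$

The weighted forcing in (16) is at most $C\Lambda^{-1}[j]^{1-\mu}e^{-\sigma s|j|}+Cn_j$. Because $\gamma_j\le\sigma|j|$, the first term contributes at most $C\Lambda^{-1}[j]^{-\mu}e^{-\gamma_js/2}$ to (27).

Consider an interval $[0,s_*]$ on which the solution exists and

$$\int_0^{s_*}n_j\,ds\le\Lambda^{-1}[j]^{-\mu}\qquad(|j|\le\Lambda).\tag{28}$$

On this interval (27) gives, with constants independent of $M$,

$$a_j\le C\Lambda^{-1}[j]^{-\mu},\qquad\int a_j\,ds\le\frac{C\Lambda^{-1}[j]^{-\mu}}{1+\gamma_j},\qquad\|\phi\|_\rho\le C\Lambda^{-\mu}.$$

By (25), $|\mu W\phi|_\rho\le C\mu M^{-\mu}$. We fix $M$ so that this is at most $\frac12$. Then $|(1+\mu W\phi)^{-1}|_\rho\le2$.

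Next, (25) and $\sum_{|j|\le\Lambda}(1+\gamma_j)^{-1}\le C\ln\Lambda$ imply

$$\|D\phi\|^*_\rho\le C\Lambda^{-\mu},\qquad\|S\phi\|_\rho^*\le Cz^{-1}\Lambda^{-\mu},\qquad\int\|D\phi\|_\rho\,ds\le C\Lambda^{-\mu}\ln\Lambda .$$

Since $|\xi|_\rho\le C\Lambda^\mu\|D\phi\|_\rho$, we obtain

$$\int\big(|t|_\rho+|\xi|_\rho\big)\,ds\le C\ln\Lambda .\tag{29}$$

By (21), $n_j\le C\Lambda^{-19/10-\mu}(z^{-1}+|\xi|_\rho)$. Hence $\int n_j\,ds\le C\Lambda^{-19/10-\mu}\ln\Lambda$, which strictly improves (28) for large $\Lambda$. By continuity, the solution exists on $[0,1]$ and all these bounds hold there. Moreover,

$$a_j(s)\le C\Lambda^{-1}[j]^{-\mu}\big(e^{-\gamma_js/2}+\Lambda^{-4/5}\big).\tag{30}$$

For $m\equiv\mu$ the equation is linear, and its solution is

$$\hat\phi_\circ(s,k)=\Phi(k)\big(e^{-\varepsilon(k^2+\mu^2)s/2}-1\big).$$

The difference $\phi^L-\Pi^L\phi_\circ$ is forced only by the terms proportional to $m-\mu$. Therefore

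$$e^{\rho|j|}\big(\phi^L-\Pi^L\phi_\circ\big)_j\le C\Lambda^{-9/5}[j]^{-\mu}.\tag{31}$$

### 3.4. Raising the cutoff by one

Write $\Delta\phi=\phi^\Lambda-\phi^{\Lambda-1}=\omega+\chi$, where $\omega=(\Pi_\Lambda+\Pi_{-\Lambda})\phi^\Lambda$. The remainder $\chi$ has zero initial value and solves

$$\chi_s=\frac\varepsilon2\Big[\chi_{xx}-\mu^2\chi+(m-\mu)\Pi^{\Lambda-1}\big(\mathcal N(\phi^\Lambda)-\mathcal N(\phi^{\Lambda-1})\big)\Big].$$

The derivative of $\mathcal N$ at $\phi$ is the operator $2(t+\xi)D-\mu(S+\xi^2)$. We integrate it along the segment $\phi_\theta=\phi^{\Lambda-1}+\theta\Delta\phi$, on which the bounds of section 3.3 remain valid.

We measure differences with the exponent

$$r(s)=\rho(s)-\nu\rho_1,\qquad\rho_1=\rho(1)\in\big[\tfrac12,\tfrac\pi2-\tfrac12\big].$$

It may be negative. For $\nu=1$, $r=\sigma(1-s)$. For $\nu=2$, $\rho-r=2\rho_1$ and $\rho+r=2\sigma(1-s)$. In both cases

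$$|r|\le\frac\pi2-\frac12,\qquad\rho-|r|\ge\frac{1-s}2,\qquad|\langle f\rangle|\le C\|f\|_{r(1)}.$$

Since $\mu\|\phi_\theta\|_\rho\le C\mu\Lambda^{-\mu}$ tends to zero, (26) is available with the exponent $|r|$. It gives $\|\xi\|_{|r|}\le C\Lambda$. The function $\Delta\phi$ has frequencies at most $\Lambda+\frac12$, so (21), (23) and (26) yield

$$\|\mathcal N(\phi^\Lambda)-\mathcal N(\phi^{\Lambda-1})\|_{r,-p}\le C\Lambda\Big(1+\sum_L\|\phi^L\|_{|r|,p+1}\Big)\|\Delta\phi\|_{r,-p}.$$

By (30),

$$\int_0^1\|\phi^L\|_{|r|,p+1}\,ds\le\frac C\Lambda\sum_{|j|\le\Lambda}[j]^2\int_0^1\big(e^{-\gamma_js/2}+\Lambda^{-4/5}\big)e^{-(1-s)|j|/2}\,ds\le C\Lambda^{1/5}.$$

For the last step, split the integral at $s=\frac12$. It is then bounded by $Ce^{-|j|/4}+C[j]^{-1}(e^{-\gamma_j/4}+\Lambda^{-4/5})$, and $\sum_je^{-\gamma_j/4}\le C$.

We now use (30) for $\omega$, and (27) with Gronwall's inequality for $\chi$. The total coefficient in Gronwall's inequality is $C\Lambda^{-19/10}\cdot\Lambda\cdot\Lambda^{1/5}$. Thus, for all $s$,

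$$\|\omega\|_{r,-p}\le C\Lambda^{-2p}e^{-\nu\rho_1\Lambda},\qquad\|\chi\|_{r,-p}\le C\Lambda^{-2p-7/10}e^{-\nu\rho_1\Lambda}.\tag{32}$$

Note that $e^{-\nu\rho_1\Lambda}$ is a constant multiple of $\Lambda^{\nu p}\mathcal E_\Lambda$.

We next prove the first bound in (19). Powers of $\Lambda$ are now harmless. The first three derivatives of $u$ are polynomials in $t$, $W$, $(1+\mu W\phi)^{-1}$ and derivatives of $\phi$. Each of these factors has $|\cdot|_\rho\le\Lambda^B$. As $|r|\le\rho$, (21) and (32) give

$$\|\Delta\partial_x^iu\|_r\le\Lambda^B\mathcal E_\Lambda\qquad(0\le i\le3).$$

This settles $P$, $G_1$ and $G_2$. For $f=u_{xx}^3$ and $f=u_{xxx}^2$ it also gives $\|\Delta f\|_r\le\Lambda^B\mathcal E_\Lambda$, while $\|f\|_\rho\le\Lambda^B$.

In the truncated equation (12), the drift term has operator norm at most $C|u_x|_\rho$ in both $\|\cdot\|_\rho$ and $\|\cdot\|_r$, because $|\varepsilon|\Lambda<2$. By (29), its Gronwall factor is at most $\Lambda^B$. Hence $\|V^L\|_\rho\le\Lambda^B$, and the blocks $\pm\Lambda$ of $V^\Lambda$ have $\|\cdot\|_r\le\Lambda^B\mathcal E_\Lambda$. The rest of $\Delta V$ has initial value $\Pi^{\Lambda-1}\Delta f$ and forcing

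$$\varepsilon m\,\Pi^{\Lambda-1}\big(u_x^{\Lambda-1}\,\Delta V_x+V^\Lambda_x\,\Delta u_x\big).$$

In the last product we treat $V_x^\Lambda$ as the multiplier. Gronwall's inequality gives $\|\Delta V(1)\|_{r(1)}\le\Lambda^B\mathcal E_\Lambda$, uniformly in the starting time. This settles $G_3$.

### 3.5. Leading term of the increment

We prove (20). All functions are now taken at $s=1$.

For $\nu=1$ we have $p=1$, $r(1)=0$ and $P^\Lambda-P^{\Lambda-1}=\omega(0)+\chi(0)$. By (32), $|\chi(0)|\le C\Lambda\|\chi\|_{0,-1}=o(\mathcal E_\Lambda)$. By (31), we may replace $\phi^\Lambda$ by $\phi_\circ$ in $\omega$. The term $-\Phi$ in $\hat\phi_\circ$ contributes $O(e^{-\pi\Lambda/2})=o(\mathcal E_\Lambda)$. What remains is $Z_\Lambda(\varepsilon)$.

For $\nu=2$ we have $r(1)=-\rho_1$ and

$$P^\Lambda-P^{\Lambda-1}=\int(\omega+\chi)J\,dx,\qquad J=gW\int_0^1\frac{d\theta}{1+\mu W\phi_\theta}.$$

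From (30),

$$\|\phi^L\|_{\rho_1}\le C\Lambda^{-4/5},\qquad\|\phi^L\|_{\rho_1,p}\le C\Lambda^{1/5},\qquad\|\phi^L\|^*_{\rho_1,p}\le C.$$

Expanding the denominator and using (23), we find $\|J\|_{\rho_1,p}\le C\Lambda^{1/5}$ and

$$J=gW-\frac\mu2\,gW^2(\phi^\Lambda+\phi^{\Lambda-1})+J_2,\qquad\|J_2\|_{\rho_1,p}\le C\Lambda^{-3/5}.$$

By (22) and (32), $\int\chi J=O(\Lambda^{-1/2}\mathcal E_\Lambda)$ and $\int\omega J_2=O(\Lambda^{-3/5}\mathcal E_\Lambda)$. The function $gW$ is bounded in $\|\cdot\|_{\rho_1+1/4}$, so $\int\omega gW$ is exponentially smaller than $\mathcal E_\Lambda$. Therefore

$$P^\Lambda-P^{\Lambda-1}=-\frac\mu2\int gW^2\,\omega\,(\phi^\Lambda+\phi^{\Lambda-1})\,dx+o(\mathcal E_\Lambda).$$

This trilinear expression is bounded by $C\,|gW^2|_{\rho_1,p}\,\|\omega\|_{-\rho_1,-p}\,\|\phi^\Lambda+\phi^{\Lambda-1}\|^*_{\rho_1,p}$. We may thus replace $g$ by $g_0$ and, by (31), each $\phi^L$ by $\Pi^L\phi_\circ$, at a cost $o(\mathcal E_\Lambda)$. The term $-\Phi$ in $\hat\phi_\circ$ is bounded in the norm with exponent $\rho_1+\frac14$, and so it is negligible in either factor, as $gW$ was. The factor $e^{-\varepsilon\mu^2/2}$ is $1+O(1/\Lambda)$. Finally,

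$$(\Pi^\Lambda f-\Pi^{\Lambda-1}f)(\Pi^\Lambda f+\Pi^{\Lambda-1}f)=(\Pi^\Lambda f)^2-(\Pi^{\Lambda-1}f)^2,$$

so the remaining integral is $Z_\Lambda(\varepsilon)$.

In both cases the integrand of (18) has $L^1$ norm $O(\mathcal E_\Lambda)$. This follows from $|\Phi(k)e^{-\varepsilon k^2/2}|\le C[k]^{-p}e^{-\rho_1|k|}$ on the range of integration, and from $|\hat\Psi(\lambda)|\le Ce^{-(\pi/2-1/4)|\lambda|}$. Changing $\varepsilon$ to $\tilde\varepsilon$ multiplies the integrand by $1+O(\Lambda^{-1/2})$. This proves (20).

### 3.6. Region II

Here we take $\rho(s)=1-s/2$, which stays away from $\pi/2$. The linear propagator on block $j$ is at most $Ce^{\delta|j|s}$. For $\delta\le\frac14$, inequality (27) therefore holds with $r=\rho$ and with $\gamma_j$ replaced by $|j|/4$.

As long as $\|\phi\|_{\rho,1}$ is below a small fixed constant, (23) and (26) give $\|\mathcal N(\phi)\|_{\rho,1}\le C\|\phi\|_{\rho,2}$. The quantity

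$$\mathcal Y=\sup_s\|\phi\|_{\rho,1}+\int\|\phi\|_{\rho,2}\,ds$$

then obeys $\mathcal Y\le C\delta(1+\mathcal Y)$, with $C$ independent of $\delta$. For small $\delta$, continuity shows that the solution exists on $[0,1]$ with $\mathcal Y\le C\delta$. In particular, $|u_x|_\rho$ and the coefficients of the derivative of $\mathcal N$ are bounded.

We repeat the difference estimates of section 3.4 in the norm $\|\cdot\|_0$. Every propagator and every Gronwall factor is now at most $Ce^{C\delta\Lambda}$. The blocks $\pm\Lambda$ of $\phi^\Lambda$ and $V^\Lambda$ are at most $\Lambda^Be^{C\delta\Lambda-\Lambda/2}$, since $\rho\ge\frac12$. For small $\delta$ this gives the second bound in (19).

The same estimate shows that $\phi^\Lambda$ and $V^\Lambda$ converge in every Sobolev norm. For real parameters with $\varepsilon\ge0$, the limits are smooth solutions of (16) and (12). Solutions of (11) with bounded derivatives are unique, as are bounded solutions of (12). Hence $H^\Lambda\to(P,G)$. This completes the proof of Proposition 2. ∎

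## 4. Limit of infinite cutoff

We now solve the truncated stationarity equations and let $\Lambda\to\infty$. Both theorems come from the same telescoping sum.

### 4.1. Solution of the stationarity equations

Let $\mathrm I'_\Lambda$ be defined as $\mathrm I_\Lambda$, with the bounds $1.9/\Lambda$ and $\frac12\Lambda^{-9/10}$. Let $\mathrm{II}'_\Lambda$ be defined as $\mathrm{II}_\Lambda$, with $\delta/2$ in place of $\delta$. For $j\le\Lambda$, these sets lie at distance at least $c/j$ from the complements of $\mathrm I_j$ and $\mathrm{II}_j$ respectively, where $c>0$ is fixed.

By (19) and Cauchy's estimates, each fixed derivative of $H^j-H^{j-1}$ is $O(e^{-j/5})$ on them. Summing over $j$ shows that each fixed derivative of $H^\Lambda$ is bounded on $\mathrm I'_\Lambda\cup\mathrm{II}'_\Lambda$, uniformly in $\Lambda$. At the base point these derivatives converge to those of $(P,G)$, with error $O(e^{-\Lambda/5})$.

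Consider the map $\mathcal T_\Lambda(y)=y-\mathcal L^{-1}G^\Lambda(\tau,y)$. By Lemma 1(b), there is $c_0>0$ such that $\|\partial_y\mathcal T_\Lambda\|\le\frac12$ for large $\Lambda$ at all points of $\mathrm I'_\Lambda\cup\mathrm{II}'_\Lambda$ within distance $c_0$ of the base point. By Taylor's formula there is also $C_0$ such that

$$\|\mathcal T_\Lambda(y_0+y_1\tau)-y_0-y_1\tau\|\le\tfrac12C_0\,(|\tau|^2+\Lambda^{-2})$$

whenever $(\tau,y_0+y_1\tau)$ is such a point.

We let $\tau$ range over the union of two discs,

$$\Omega_\Lambda=\Big\{|\tau|<\frac{1.8}{\varepsilon_1\Lambda}\Big\}\cup\Big\{|\tau-R|<R+\frac{c_1}\Lambda\Big\},\qquad c_1=\frac\delta{8\varepsilon_1},$$

and $y$ over the ball $\|y-y_0-y_1\tau\|\le C_0(|\tau|^2+\Lambda^{-2})$. For $\tau$ in the first disc and large $\Lambda$, the ball lies in $\mathrm I'_\Lambda$. In the second disc $\operatorname{Re}\tau\ge|\tau|^2/2R-2c_1/\Lambda$. If $R\le\varepsilon_1/2C_0$, it follows that on the ball

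$$\operatorname{Re}\varepsilon\ge-\frac{2c_1\varepsilon_1}\Lambda-\frac{C_0}{\Lambda^2}>-\frac\delta{2\Lambda}.$$

Thus for small $R$ and large $\Lambda$ the ball lies in $\mathrm{II}'_\Lambda$. In both cases it lies within distance $c_0$ of the base point.

The contraction principle gives a solution $y^\Lambda(\tau)$ of $G^\Lambda=0$ in the ball. It is holomorphic on $\Omega_\Lambda$, being a uniform limit of holomorphic iterates. The balls and regions decrease with $\Lambda$, so the contraction property of $\mathcal T_{\Lambda-1}$ gives

$$\|y^\Lambda-y^{\Lambda-1}\|\le C\,\|(G^\Lambda-G^{\Lambda-1})(\tau,y^\Lambda)\| .\tag{33}$$

Decrease $R$ so that, for $0<\tau<2R$, Lemma 1(c) applies and $(\tau,y^P)$ lies in $\mathrm{II}'_\Lambda$ within distance $c_0$ of the base point. One choice works for all $\Lambda$, because $\varepsilon>0$ for the Parisi solution. Then

$$\|y^P-y^\Lambda\|\le C\|G^\Lambda(\tau,y^P)\|\to0 .$$

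Consequently $F^\Lambda(\tau)=P^\Lambda(\tau,y^\Lambda(\tau))$ tends to $F(\tau)$ on $(0,2R)$. On the same interval $\partial_yP^\Lambda(\tau,y^\Lambda(\tau))$ tends to $\partial_yP(\tau,y^P)=0$.

### 4.2. Borel summability

**Lemma 3.** *For $\Lambda\ge\Lambda_1$, let $f^\Lambda$ be bounded holomorphic functions on $\Omega_\Lambda$ with values in a Banach space. Assume that $\|f^\Lambda-f^{\Lambda-1}\|\le Ce^{-\Lambda/5}$ on $\Omega_\Lambda$. Then their limit $f$ on $\mathcal D$ satisfies (6), and $f_n$ is the limit of the $n$th Taylor coefficient of $f^\Lambda$ at $0$. For each fixed $n$,*

$$f^\Lambda(\tau)=\sum_{i<n}f_i\tau^i+O(\Lambda^{-n})\qquad\text{for }|\tau|\le\frac{1.7}{\varepsilon_1\Lambda}.$$

*Proof.* The set $\Omega_\Lambda$ contains the $c_1/\Lambda$-neighbourhood of $\overline{\mathcal D}$. By Cauchy's estimates,

$$\sup_{\overline{\mathcal D}}\|\partial_\tau^nf\|\le C\,n!\sum_\Lambda(\Lambda/c_1)^ne^{-\Lambda/5}\le C^{n+1}\,n!^2 .$$

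Taylor's formula on the convex set $\overline{\mathcal D}$ gives (6). On the small disc in the statement, the same estimates for the increments $f^j-f^{j-1}$, $j\le\Lambda$, bound $\partial_\tau^nf^\Lambda$ uniformly in $\Lambda$. The Taylor coefficients of $f^\Lambda$ of order $i<n$ differ from $f_i$ by exponentially small amounts. ∎

By (19), (33) and the derivative bounds of section 4.1, Lemma 3 applies to $y^\Lambda$, to $F^\Lambda$ and to $\partial_yP^\Lambda(\tau,y^\Lambda)$. It also applies to $v^\Lambda/\beta^2$ and $\varepsilon^\Lambda/\beta^2$. This proves (6). The bound defining the ball shows that the linear coefficient of $\varepsilon$ is $\varepsilon_1$.

The Nevanlinna–Sokal theorem [23] states that a function holomorphic in $\mathcal D$ and satisfying (6) has a Borel transform that continues analytically to a neighbourhood of the positive axis and obeys (7). Its proof applies unchanged to Banach-valued functions. Theorem 1 follows. ∎

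### 4.3. Large orders of the free energy

We examine $F^\Lambda-F^{\Lambda-1}$ on the circle $\tau=\pi e^{i\vartheta}/(2\varepsilon_1\Lambda)$. Since $\pi/2<1.7$, Lemma 3 applies there and has two consequences. First,

$$\varepsilon^\Lambda(\tau)=\tilde\varepsilon(\tau)+O(\Lambda^{-3}),\qquad\tilde\varepsilon(\tau)=\varepsilon_1\tau+\varepsilon_2\tau^2 .$$

Second, $\partial_yP^{\Lambda-1}(\tau,y^{\Lambda-1})$ is smaller than every power of $1/\Lambda$, because its limit vanishes on $(0,2R)$.

By (19) and (33), $\|y^\Lambda-y^{\Lambda-1}\|\le\Lambda^B\mathcal E_\Lambda$. Taylor's formula therefore gives

$$P^{\Lambda-1}(\tau,y^\Lambda)-P^{\Lambda-1}(\tau,y^{\Lambda-1})=o(\mathcal E_\Lambda).$$

Stationarity has thus removed the response of the order parameters to the change of cutoff. With (20) we obtain, uniformly on the circle,

$$\begin{gathered}F^\Lambda-F^{\Lambda-1}=Z_\Lambda(\tilde\varepsilon(\tau))+o(\mathcal E_\Lambda),\\ \sigma=\max\Big\{\frac12,-\frac\pi4\cos\vartheta\Big\}+O(\Lambda^{-1}).\end{gathered}\tag{34}$$

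We have $\int e^{\nu\sigma\Lambda}d\vartheta\le C\Lambda^{-1/2}e^{\nu\pi\Lambda/4}$. By Cauchy's formula, the $n$th Taylor coefficient of the error in (34) is at most

$$o(1)\,\Lambda^{-\nu p-1/2}\,e^{-\nu\pi\Lambda/4}\,(2\varepsilon_1\Lambda/\pi)^n,$$

where $o(1)$ refers to $\Lambda\to\infty$ and is independent of $n$. Comparing the sum over $\Lambda$ with a gamma integral shows that the total error is

$$o\big(A^{-n}\,\Gamma(n+\tfrac12-\nu p)\big).$$

Any fixed finite number of values of $\Lambda$, including the first term of the telescoping sum, contributes only $O(C^n)$.

It remains to sum the explicit terms. Let $c_n$ be the sum over $\Lambda\ge1$ of the coefficients of $\varepsilon^n$ in $Z_\Lambda(\varepsilon)$. Introduce the radial variable $\kappa=|k|$ for $\nu=1$, and $\kappa^2=(k^2+k'^2)/2$ for $\nu=2$. Then

$$c_n=\frac{(-\nu/2)^n}{n!}\int_0^\infty\kappa^{2n}\,\Theta(\kappa)\,d\kappa,\qquad\Theta(\kappa)\sim-d\,\kappa^{-\nu p}e^{-\nu\pi\kappa/2}\quad(\kappa\to\infty),\tag{35}$$

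where

$$d=2\quad(\nu=1),\qquad d=\frac{2\pi\mu\,g_0(0)}{\Gamma(1-\mu)^2}\quad(\nu=2).$$

For $\nu=1$ this is immediate from (24). For $\nu=2$, put $\lambda=k+k'=2\kappa\sin\varphi$ and $k-k'=2\kappa\cos\varphi$. For large $\kappa$,

$$\Theta(\kappa)=-\frac\mu{8\pi^2}\int_0^{2\pi}\hat\Psi(-\lambda)\,\Phi(k)\Phi(k')\,2\kappa\,d\varphi .$$

The inequality $\frac12(|k|+|k'|)\ge\kappa-|\lambda|/4$ and (24) give

$$|\Phi(k)\Phi(k')|\le C\kappa^{-2p}e^{-\pi\kappa}\,[\lambda]^{2p}e^{\pi|\lambda|/4},$$

while $|\hat\Psi(\lambda)|\le Ce^{-|\lambda|}$. Only the neighbourhoods of $\varphi=0$ and $\varphi=\pi$ therefore contribute. There $2\kappa\,d\varphi\sim|d\lambda|$, and $\Phi(k)\Phi(k')\sim\Phi(\kappa)^2$ at fixed $\lambda$. Dominated convergence and $\int\hat\Psi=2\pi g_0(0)$ give the stated value of $d$.

From (35) and the duplication formula for the gamma function,

$$c_n\sim(-1)^{n+1}\,\frac{d}{\sqrt\pi}\,2^{-\nu p}\Big(\frac{\nu\pi}2\Big)^{\nu p-1}\Big(\frac8{\nu\pi^2}\Big)^n\,\Gamma\big(n+\tfrac12-\nu p\big).$$

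The constant in front of the last two factors is $K$ of (9), since $g_0(0)=(2\pi\beta^2q_0)^{-1/2}e^{-h^2/2q_0}$.

Finally we substitute $\varepsilon=\tilde\varepsilon(\tau)$. The coefficient of $\tau^n$ becomes

$$\sum_{i\le n/2}\binom{n-i}{i}\,\varepsilon_1^{n-2i}\,\varepsilon_2^{\,i}\,c_{n-i}.$$

After division by $\varepsilon_1^nc_n$, the $i$th term tends to $(-A\varepsilon_2/\varepsilon_1)^i/i!$ and is bounded by $C^{i+1}/i!$. The sum is thus asymptotic to $\varepsilon_1^nc_n\,e^{-A\varepsilon_2/\varepsilon_1}$. This proves (8) and Theorem 2. ∎

To obtain (10), take $h=0$ and $\tau=1-T$. The equation $G_3=0$ gives $m(s)=2\varepsilon(1-s)+O(\varepsilon^2)$. The equation $G_1=0$ then reads

$$T=u_{xx}(1,0)=1-\varepsilon+3\varepsilon^2+O(\varepsilon^3).$$

Hence $\varepsilon=\tau+3\tau^2+O(\tau^3)$, in agreement with the expansion $q_{EA}=\tau+\tau^2+\dots$ in [15].

## 5. Conclusions

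We analysed the expansion of the continuous RSB solution along transversal analytic paths through the AT line. Near the line the expansion loses no information, since Borel summation recovers the free energy and all the order parameters. The series of the free energy nevertheless diverges. The two sides of the transition thus differ in kind. The replica-symmetric free energy continues analytically into the spin-glass phase, by the implicit function theorem. The spin-glass free energy has one-sided derivatives of every order at the line, but cannot be continued through it.

The source of the divergence is the pair of singularities of $\ln\cosh x$ at $\pm i\pi/2$, as anticipated in [14]. In zero field a single high-frequency mode of the Parisi equation reaches the free energy. In a nonzero field the Gaussian average suppresses single modes, and the leading contribution comes from a pair with opposite frequencies. This doubles the constant $\pi^2/8$ and gives

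$$F_n\propto(-1)^{n+1}\,n!\;n^{-5/2-2\mu}\left(\frac{(2+\mu)\,\alpha'(0)}{\pi^2\mu(1-\mu)}\right)^{n}.$$

The one-step parameters, which were found in [13] to govern the lowest order, therefore govern the highest orders as well. The parameter $\mu$ appears as an exponent that varies continuously along the AT line.

Our results are local in $\tau$, and their constants are not uniform as $h\to0$. We proved divergence for the free energy only, and not separately for each order parameter. We located the nearest singularity of its Borel transform, but did not show that all the others lie on the negative axis.

## References

[1] Sherrington D and Kirkpatrick S 1975 *Phys. Rev. Lett.* **35** 1792

[2] Parisi G 1980 *J. Phys. A: Math. Gen.* **13** L115

[3] Guerra F 2003 *Commun. Math. Phys.* **233** 1

[4] Talagrand M 2006 *Ann. Math.* **163** 221

[5] Auffinger A and Chen W-K 2015 *Commun. Math. Phys.* **335** 1429

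[6] Auffinger A and Chen W-K 2015 *Probab. Theory Relat. Fields* **161** 817

[7] de Almeida J R L and Thouless D J 1978 *J. Phys. A: Math. Gen.* **11** 983

[8] Toninelli F L 2002 *Europhys. Lett.* **60** 764

[9] Lopatto P 2026 Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model, arXiv:2604.11921

[10] Lopatto P 2026 Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756, Theorem 1.1

[11] Lopatto P 2026 Parisi measure of the Sherrington–Kirkpatrick model with external field, arXiv:2610.00127, Theorem 1.1 and Lemmas 2.1, 2.2, 3.1

[12] Zhou Y 2025 Existence of full replica symmetry breaking for the Sherrington–Kirkpatrick model at low temperature, arXiv preprint

[13] Janiš V, Klíč A and Ringel M 2007 Replica-symmetry breaking: discrete and continuous schemes in the Sherrington–Kirkpatrick model, arXiv preprint

[14] Crisanti A and Rizzo T 2002 *Phys. Rev. E* **65** 046137

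[15] Crisanti A, Rizzo T and Temesvári T 2003 On the Parisi–Toulouse hypothesis for the spin glass phase in mean-field theory, arXiv:cond-mat/0302538

[16] Sommers H-J and Dupont W 1984 *J. Phys. C: Solid State Phys.* **17** 5785

[17] Isakov S N 1984 *Commun. Math. Phys.* **95** 427

[18] Chen H-B 2026 FRSB in the SK spin glass: convergence to full-interval support at zero temperature, arXiv:2607.18032

[19] Aizenman M, Lebowitz J L and Ruelle D 1987 *Commun. Math. Phys.* **112** 3

[20] Jagannath A and Tobasco I 2017 *Probab. Theory Relat. Fields* **167** 615

[21] Nishida T 1977 *J. Differential Geom.* **12** 629

[22] Sjöstrand J 1994 *Math. Res. Lett.* **1** 185

[23] Sokal A D 1980 *J. Math. Phys.* **21** 261
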